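\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[The Critical Temperature for Linear Response Estimators]{Sharp Rates and the Critical Temperature for Linear Response Estimators in Singular Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
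We determine the range of temperatures in which the susceptibilities of a real analytic statistical model can be estimated from $n$ data points. The threshold is a rational power of $n$, fixed by one exponent of the model. On one side of it the plug-in estimator obeys a central limit theorem and is efficient. On the other side it fails for some observable, in every model. We assume neither realizability nor relatively finite variance.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{susceptibility} \cite{BWHM} records how the posterior mean of an observable moves when the data distribution is perturbed. Up to sign it is a covariance $\chi$ under the population posterior at inverse temperature $\beta$, and it is estimated by the corresponding covariance $\widehat\chi$ under the empirical posterior. Elliott and Murfet \cite{EM} proved that $\widehat\chi-\chi\to0$ in probability when $n\beta\to\infty$ and $\beta\to0$. Their proof puts the log density ratio in Watanabe's standard form. In that situation $\chi$ itself tends to zero (Corollary \ref{cor:rates}), so their theorem does not say whether the error is small compared with the quantities being measured. Outside that situation the conclusion can fail (Example \ref{ex:gauss}).

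We measure the error against the \emph{scale} $s$ of the susceptibility. Roughly, $s$ is the integral defining $\chi$ with absolute values taken inside (Definition \ref{def:scale}). It satisfies $\chi=O(s)$ and $s=O(1)$, and it is asymptotic to a constant times a power of $n\beta$ times a power of $\log n\beta$. Let $q$ be the true distribution, $p_w$ the model, $f=\log(q/p_w)$ and $K(w)=\EE_qf(\cdot,w)$. For a subset $S$ of the parameter space $W$, let $w_S$ minimize $K$ on $S$. The \emph{Bernstein exponent} $\theta_S$ is the largest $\theta\in[0,2]$ for which
\[\Var_q\big(f(\cdot,w)-f(\cdot,w_S)\big)\le C\,\big(K(w)-K(w_S)\big)^\theta\qquad(w\in S).\]
For the sets we consider it always exists and is rational. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\OO=P\delta_S$ be an observable of any order with compact subanalytic support $S$, and let $\xi$ be a perturbation. Suppose that $f$, $\xi f$ and the coefficient lifts of $P$ are $L^2(q)$-valued real analytic. Put
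\[\theta=\min(\theta_S,\theta_W),\qquad \eps=\frac{(n\beta)^{1-\theta/2}}{\sqrt n},\]
and let $n\to\infty$ and $n\beta\to\infty$.
\begin{enumerate}
\item If $\eps\to0$, then
\[\frac{\widehat\chi-\chi}{\eps s}\Longrightarrow N(0,v),\]
where $v\ge0$ does not depend on the schedule $\beta=\beta_n$. No estimator has smaller local asymptotic minimax risk at this rate. If $v>0$, the infinitesimal jackknife gives asymptotically exact confidence intervals.
\item If $\eps$ has a finite positive limit, then $(\widehat\chi-\chi)/s$ converges in law to a functional of a Gaussian process.
\item Every model with $\theta_W<2$ has a bounded smooth perturbation and two observables of order zero, both with $\theta=\theta_W$, such that the following hold. At least one has $v>0$. If $\eps\not\to0$, then $\widehat\chi-\chi=o_p(s)$ fails for at least one, and no other estimator achieves error $o_p(s)$ for both, locally uniformly in $q$.
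\end{enumerate}
\end{theorem}

If $S$ meets the minimum locus of $K$ then $\theta=\theta_W$. So when $\theta_W<2$, all such observables have $\widehat\chi-\chi=o_p(s)$ for all perturbations \emph{if and only if}
\[\beta=o\big(n^{-(1-\theta_W)/(2-\theta_W)}\big).\]
When $\theta_W=2$ there is no restriction on $\beta$.

The standard form used in \cite{EM} forces $\theta\ge1$, hence $\eps\le\sqrt\beta$. We therefore recover their theorem without the relatively finite variance of the coefficient lifts and without a neat embedding. If $q$ is realized on $S$, the error improves from $o_p(1)$ to $O_p(n^{-1/2})$, and this holds for every bounded $\beta$. At the other extreme, if two minimizers of $K$ give different distributions then $\theta_W=0$ and the threshold is $\beta=n^{-1/2}$.

The proof writes $\chi/s$ as a function of the data distribution, magnified around $q$ by the factor $(n\beta)^{1-\theta/2}$. We show that this function has derivatives bounded uniformly in $n\beta$ and converges as $n\beta\to\infty$. The empirical distribution lies at distance of order $\eps$ from the origin, which gives (1) and (2). For (3) we build an observable concentrated where the Bernstein inequality is tight. Functional observables are treated in \S\ref{sec:functional} (Theorems \ref{thm:conv} and \ref{thm:sharp}) and differential observables in \S\ref{sec:differential} (Theorem \ref{thm:diff}). Posterior expectations are exact throughout; we do not study Monte Carlo error.

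\subsection{Related work}

The closest work is \cite{EM}, from which we take the observables, their lifts and the estimator. Nakamura and Matsugu \cite{NM} study data-averaged posterior loss covariances in realizable singular models at $\beta=1$, under convergence assumptions which they do not verify. Kariya \cite{Kariya} computes higher-order responses to one observation in mixture and product models. These works do not treat the estimation of the population susceptibility.

For regular models, Giordano and Broderick \cite{GB} prove consistency of the infinitesimal jackknife for posterior means, and also analyze it by a von Mises expansion. We use their variance estimator and an expansion of the same type. Ray, Avella Medina and Rush \cite{RAR} study tempered posterior means in regular models as $\beta\to0$. Their condition $\beta\gg n^{-1/2}$ concerns estimation of a fixed parameter, whereas our target moves with $n\beta$.

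Under relatively finite variance, limits of posterior expectations at fixed $\beta$ go back to Watanabe \cite{Grey,Green}, and part (2) extends that picture to other exponents. Our Lemma \ref{lem:expansion} is his division argument for the standard form, applied to a variance instead of to $K$. Free energies and learning curves without relatively finite variance are studied in \cite{Wat10,NW}. The Bernstein condition is familiar from empirical risk minimization \cite{BM}. Our lower bounds use the methods of H\'ajek and Le Cam \cite{vdV} and the Gibbs variational inequality.

\section{Setup}

Let $q$ be a smooth positive probability density on a manifold $X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$. We put $Qh=\int h\,dQ$ and $h^\circ=h-qh$, and call $h$ \emph{centered} if $qh=0$. The empirical measure of an i.i.d.\ sample $x_1,\dots,x_n$ is $q_n$. Throughout, $t=n\beta$, and both $n$ and $t$ tend to infinity. Constants $c,C>0$ do not depend on $n$ or $t$.

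The parameter space $W\subset\RR^d$ is compact, is defined by finitely many real analytic inequalities, and is the closure of its interior. The prior density $\varphi$ is real analytic and almost everywhere positive. Analytic functions on a compact set are understood to be defined on a neighborhood of it. All subanalytic sets and functions below are bounded. We use their standard properties, including Puiseux expansions in one variable and the existence of subanalytic sections \cite{DM}.

\begin{definition}
A \emph{lift} is an $L^2(q)$-valued real analytic function. That is, it is a function $G(x,w)$ given locally by a power series in $w$ with coefficients in $L^2(q)$ which converges absolutely in norm.
\end{definition}

We use the version of $G$ that is analytic in $w$ for almost every $x$. Derivatives of lifts in $w$ are lifts; see \cite[\S2]{EM} for both facts.

\begin{assumption}
The perturbation $\xi\in L^2(q)$ is centered, and $f(x,w)=\log(q(x)/p_w(x))$ and $\xi f$ are lifts.
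\end{assumption}

By H\"older's inequality this follows from the $L^4$ assumptions of \cite{EM}.

\begin{definition}
A \emph{support} is a nonempty compact subanalytic set $S\subset W$ such that $\mu_S=\varphi\,ds$ gives positive mass to every nonempty relatively open subset of $S$. Here $ds$ is Hausdorff measure of dimension $\dim S$. We also admit a single point at which $\varphi$ vanishes, with $\mu_S$ the unit mass. An \emph{observable} of order $M$ on $S$ is a distribution
\[\OO(h)=\sum_{|\alpha|\le M}\int_S g_\alpha\,\partial^\alpha h\,ds,\qquad g_\alpha=q\tilde g_\alpha,\]
where the $\tilde g_\alpha$ are lifts. If $M>0$ we assume, as in \cite{EM}, that $\varphi>0$ on $S$.
\end{definition}

By the Leibniz rule every $P\delta_S$ has this form.

It is convenient to regard all quantities as functions of the data distribution. Call $Q$ \emph{admissible} if it is an affine combination of measures $(1+\eta)q$, with $\eta$ bounded and centered, and of point masses lying outside a fixed null set. Put
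\[K^Q=Qf,\qquad \Delta K^Q=Q(\xi f),\qquad Z_t^{Q,S}=\int e^{-tK^Q}d\mu_S,\qquad \Pi_t^{Q,S}=\frac{e^{-tK^Q}\mu_S}{Z_t^{Q,S}}.\]
The choice $Q=q$ gives the population objects, and we then omit $Q$. The choice $Q=q_n$ gives the empirical ones. We write $\pi[h]$ for the mean of $h$ under a posterior $\pi$.

\begin{definition}
Let $w_S$ minimize $K$ on a support $S$. Put $L_S=K-K(w_S)$ and $F_S(w)=(f(\cdot,w)-f(\cdot,w_S))^\circ$. The \emph{Bernstein exponent} $\theta_S$ is the largest $\theta\in[0,2]$ such that, with the convention $0^0=1$,
\begin{equation}\label{eq:bernstein}
\|F_S(w)\|^2\le C L_S(w)^\theta\qquad(w\in S).
\end{equation}
\end{definition}

To see that $\theta_S$ exists, let $\omega(r)=\max\{\|F_S(w)\|^2:w\in S,\ L_S(w)\le r\}$. Then \eqref{eq:bernstein} says that $\omega(r)=O(r^\theta)$ as $r\downarrow0$. Since $\omega$ is subanalytic, near $0$ it either vanishes or is asymptotic to $cr^a$ with $a\ge0$ rational. So $\theta_S$ exists and is rational.

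The choice of $w_S$ does not affect $\theta_S$. Indeed, if $F_S$ is nonzero at some minimizer then $\theta_S=0$ for every choice, and otherwise $F_S$ is independent of the choice. In particular $\theta_S\ge\theta_W$ whenever $S$ meets the minimum locus of $K$ on $W$.

\begin{example}\label{ex:gauss}
Let $X=\RR^2$, $q=N(0,I)$ and $p_w=N(\mu(w),I)$, with a uniform prior. Then $f=|\mu|^2/2-x\cdot\mu$. For $W=[-1,1]$ and $\mu(w)=\sqrt{1+w^{2k}}\,(\cos w^j,\sin w^j)$ with $1\le j\le2k$, we get $\theta_W=j/k$. So every rational number in $(0,2]$ occurs.

For $W=[-2,2]$ and $\mu(w)=(w,\frac32-w^2)$ we have $2K=(w^2-1)^2+\frac54$ and $\theta_W=0$. Let $\xi$ be the first coordinate of $x$ and let $\OO=w\,\delta_W$. Then $\Delta K=-w$, so $\chi=\Var_{\Pi_t^W}(w)\to1$. Both $K^{q_n}$ and $\Delta K^{q_n}$ converge uniformly, and so the empirical posterior concentrates near $\pm1$. Its densities at $w$ and $-w$ have ratio $\exp(2\sqrt n\beta Zw)$, where $Z=\sqrt n\,q_n\xi$ is standard normal. Hence
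\[\widehat\chi=1-\tanh^2(\sqrt n\beta Z)+o_p(1).\]
Thus $\widehat\chi-\chi\to0$ in probability exactly when $\sqrt n\beta\to0$. This example meets the hypotheses listed in the main theorem of \cite{EM}. The standard form assumed in its proof therefore cannot be dropped.
\end{example}

We use resolution of singularities in the following form \cite{Atiyah}, \cite[Chapter 2]{Grey}. Suppose finitely many real analytic functions are given near a compact set $A\subset\RR^p$. Then there is a proper analytic map $\varpi$ from a manifold onto a neighborhood of $A$, which is a diffeomorphism off null sets, with this property: around each point there are centered coordinates in which the Jacobian, and each pulled-back function that is not identically zero, is a monomial times a nowhere vanishing analytic function. Finitely many arbitrarily small coordinate cubes, each rescaled to $[-1,1]^p$, cover $\varpi^{-1}(A)$.

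\begin{lemma}[Expansion lemma]\label{lem:expansion}
Let $F$ be a lift near a compact subanalytic set $A$. There are $e_k\in L^2(q)$ with $\sum_k\|e_k\|<\infty$, and subanalytic functions $c_k$ on $A$, such that
\[F(w)=\sum_k c_k(w)e_k,\qquad |c_k(w)|\le\|F(w)\|\qquad(w\in A).\]
If $F$ is centered then so are the $e_k$. The unit vectors $F(w)/\|F(w)\|$ lie in a compact subset of $L^2(q)$.
\end{lemma}

\begin{proof}
Resolve the analytic function $\|F\|^2$. Choose the cubes so small that on each of them $F(\varpi(u))=\sum_\alpha a_\alpha u^\alpha$ with $\sum_\alpha\|a_\alpha\|<\infty$. The $a_\alpha$ are centered if $F$ is. Discard the cubes on which $F\circ\varpi\equiv0$.

On a remaining cube, $\|F(\varpi(u))\|\asymp|u^l|$ for some multi-index $l$. For every $\eta\in L^2(q)$ the analytic function $\langle\eta,F\circ\varpi\rangle$ is $O(|u^l|)$, so it is divisible by $u^l$. Hence $a_\alpha=0$ unless $\alpha\ge l$. For $\alpha\ge l$ we have $|u^\alpha|\le|u^l|\le C\|F(\varpi(u))\|$.

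For each $w\in A$ with $F(w)\ne0$, choose subanalytically a cube and a preimage $u(w)$ in it. Let $k$ run over pairs consisting of a cube and a multi-index $\alpha\ge l$, and put $e_k=Ca_\alpha$. Put $c_k(w)=u(w)^\alpha/C$ if this cube was chosen for $w$, and $c_k(w)=0$ otherwise. This gives the expansion. The last claim holds because $\{\sum b_ke_k:|b_k|\le1\}$ is compact.
\end{proof}

\begin{prop}\label{prop:realizable}
We have $\|f(\cdot,w)\|^2\le CK(w)$ on $W$. In particular $\theta_S\ge1$ whenever $K$ vanishes somewhere on $S$.
\end{prop}

\begin{proof}
Since $q(e^{-f})=1$, we have $K=q\Psi(f)$, where $\Psi(y)=y+e^{-y}-1$ is positive for $y\neq0$. Suppose that $K(w_i)/\|f(w_i)\|^2\to0$. By Lemma \ref{lem:expansion} we may assume that $\|f(w_i)\|\to a\ge0$, and that $f(w_i)/\|f(w_i)\|$ converges to a unit vector $e$, in norm and almost everywhere. By Fatou's lemma the limit of the ratio is at least $q\Psi(ae)/a^2>0$ if $a>0$, and at least $1/2$ if $a=0$. This is a contradiction. Finally, $K(w_S)=0$ implies $f(\cdot,w_S)=0$.
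\end{proof}

\section{Functional Observables}\label{sec:functional}

\subsection{Renormalized susceptibilities and their scales}

Let $\OO=g\delta_S$ have order zero and lift $\tilde g$. Put $\Xi(x,w,w')=\xi(x)(f(x,w)-f(x,w'))$ and
\begin{equation}\label{eq:chi}
\chi_t(Q)=-\big(\Pi_t^{Q,S}\otimes\Pi_t^{Q,W}\big)\big[Q\tilde g(w)\cdot Q\Xi(w,w')\big].
\end{equation}
Then $\chi=\chi_t(q)$ is the renormalized susceptibility of \cite{EM}, that is, minus their restricted covariance. Their estimator is $\widehat\chi=\chi_t(q_n)$. To prepare for \S\ref{sec:differential} we allow more factors.

\begin{definition}\label{def:scale}
A \emph{product functional} is a finite sum
\[T_t(Q)=\sum_j t^{a_j}\big(\Pi_t^{Q,S_j}\otimes\Pi_t^{Q,W}\big)\Big[\rho_j\prod_l QG_{jl}\Big].\]
Here $a_j\in\RR$, $S_j$ is a support, $\rho_j$ is continuous on $S_j\times W$, and the $G_{jl}$ are finitely many lifts on $W\times W$. Fix $\theta\ge0$ no larger than $\theta_W$ or any $\theta_{S_j}$; unless stated otherwise we take the minimum of these exponents. Put
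\[r_t=t^{\theta/2-1},\qquad \eps=\frac1{\sqrt n\,r_t},\qquad \EE_t^S=\Pi_t^S\otimes\Pi_t^W.\]
The \emph{scale} of this presentation of $T_t$ is
\[s_t=\sum_j t^{a_j}\,\EE_t^{S_j}[H_j],\qquad H_j=\prod_l\big(|qG_{jl}|+r_t\|G_{jl}^\circ\|\big).\]
If this sum is exponentially small in $t$, we let $s_t$ be any fixed negative power of $t$ instead.
\end{definition}

The term $r_t\|G^\circ\|$ accounts for the estimation of a coefficient: multiplied by $\eps$, it is the standard deviation of $q_nG$. Clearly $T_t(q)=O(s_t)$, and $|\chi_t(q)|\le s_t$ for \eqref{eq:chi}.

\subsection{Convergence}

\subsubsection{A moment lemma}

Call a function of $t$ \emph{log-power} if it is asymptotic to $ct^a(\log t)^b$ with $c>0$. Call it \emph{negligible} if it is $O(e^{-ct})$. On $S\times W$ write $\tau=t(L_S(w)+L_W(w'))$.

We use the theorem of Comte, Lion and Rolin \cite{CLR}. For a bounded subanalytic family of sets of dimension at most $k$, it says that the $k$-dimensional volume is a polynomial in globally subanalytic functions of the parameter and their logarithms.

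\begin{lemma}\label{lem:moment}
Let $B$ be a subanalytic function on $S\times W$.
\begin{enumerate}
\item $\EE_t^S|B|$ is log-power or negligible. It is log-power if $B$ is continuous and, for each $r>0$, is not identically zero on $\{L_S+L_W<r\}$.
\item $\EE_t^S[|B|e^{\tau/2}]\le C\,\EE_t^S|B|+Ce^{-ct}$ for large $t$.
\item If $\rho$ is continuous, $\sigma_t$ is log-power and $\EE^S_t|B|=O(\sigma_t)$, then $\EE_t^S[\rho B]/\sigma_t$ converges.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V(r)$ be the integral of $|B|$ against $\mu_S\otimes\mu_W$ over $\{L_S+L_W\le r\}$. This is the volume of the region under a subanalytic graph. By \cite{CLR} and Puiseux expansion, either $V$ vanishes near $0$ or $V(r)\sim cr^\lambda|\log r|^b$ as $r\downarrow0$.

Let $I_B(t)=\int e^{-tr}dV(r)$. In the first case $I_B$ is negligible. In the second case $I_B(t)\sim\Gamma(\lambda+1)V(1/t)$, by the Abelian theorem for Laplace transforms \cite[XIII.5]{Feller}. The condition in (1) excludes the first case, and it holds for $B=1$. Now (1) and (2) follow from
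\[\EE_t^S|B|=I_B(t)/I_1(t),\qquad \EE_t^S[|B|e^{\tau/2}]=I_B(t/2)/I_1(t).\]

For (3), let $\rho$ first be a polynomial, and apply (1) to the positive and negative parts of $\rho B$. Each of the two ratios is bounded and is log-power or negligible, so it converges. The general case follows by uniform approximation of $\rho$.
\end{proof}

Each $H_j$ is a polynomial in $r_t$ with nonnegative subanalytic coefficients. Hence $s_t$ is log-power, and
\begin{equation}\label{eq:envelope}
t^{a_j}\,\EE_t^{S_j}[H_je^{\tau/2}]\le Cs_t .
\end{equation}

\subsubsection{From data distributions to susceptibilities}

Apply Lemma \ref{lem:expansion} to each of the centered lifts $F_W$, $F_{S_j}$ and $G_{jl}^\circ$. Merge the resulting functions into one sequence $e=(e_k)$, and pad the coefficient sequences with zeros. Write $|y|_1$ for the norm of the real sequence space $\ell^1$. Note that $|e|_1=\sum_k|e_k|$ belongs to $L^2(q)$.

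If $F$ is one of these lifts, with coefficients $c_k$, put $F[y]=\sum_kc_ky_k$ for $y\in\ell^1$. For admissible $Q$ put $y_t(Q)=r_t^{-1}(Qe_k)_k$. Then
\begin{equation}\label{eq:linear}
|F[y]|\le\|F\|\,|y|_1,\qquad QF=r_tF[y_t(Q)].
\end{equation}
For point masses outside a null set, the second identity holds for almost every parameter, by Fubini's theorem. This suffices, since we only integrate it.

Put $U_S(y)=-t^{\theta/2}F_S[y]$. Up to an additive constant, $K^Q=L_S+QF_S$ on $S$. Since $tr_t=t^{\theta/2}$, we obtain from \eqref{eq:bernstein} and \eqref{eq:linear} that
\begin{equation}\label{eq:tilt}
\Pi_t^{Q,S}\propto e^{U_S(y_t(Q))}\,\Pi_t^S,\qquad |U_S(y)|\le C|y|_1(tL_S)^{\theta/2}.
\end{equation}

\begin{prop}\label{prop:rescale}
There are functions $\Phi_t$ on $\ell^1$ with $T_t(Q)=s_t\Phi_t(y_t(Q))$ and the following properties. Let $\mathcal B$ be a ball about $0$, of any radius if $\theta<2$ and of sufficiently small radius if $\theta=2$.
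\begin{enumerate}
\item $\Phi_t$ and its first two derivatives are bounded on $\mathcal B$, uniformly in large $t$.
\item $\Phi_t$ converges pointwise on $\mathcal B$ to a function $\Phi_\infty$.
\item $\psi_t=\sum_k\partial_k\Phi_t(0)\,e_k$ converges in $L^2(q)$ to a centered function $\psi$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $U_j(y)=U_{S_j}(y)(w)+U_W(y)(w')$ and
\[\mathcal Z_S(y)=\Pi_t^S\big[e^{U_S(y)}\big],\qquad \mathcal N_j(y)=\frac{t^{a_j}}{s_t}\,\EE_t^{S_j}\Big[\rho_j\prod_l\big(qG_{jl}+r_tG_{jl}^\circ[y]\big)\,e^{U_j(y)}\Big].\]
By \eqref{eq:linear} and \eqref{eq:tilt}, the function $\Phi_t=\sum_j\mathcal N_j/(\mathcal Z_{S_j}\mathcal Z_W)$ represents $T_t$.

On $\mathcal B$ we have $|U_j(y)|\le\tau/4+C$. This follows from Young's inequality if $\theta<2$, and from the choice of radius if $\theta=2$. So the integrand of $\mathcal N_j$ and its first two derivatives in $y$ are bounded by
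\[CH_j(1+\tau)^2e^{\tau/4}\le C'H_je^{\tau/2}.\]
By \eqref{eq:envelope}, $\mathcal N_j$ and its first two derivatives are uniformly bounded. The same holds for $\mathcal Z_S$, by Lemma \ref{lem:moment}(2) with $B=1$. Jensen's inequality gives $\mathcal Z_S(y)\ge e^{-C|y|_1}$. This proves (1).

For (2), let $y\in\mathcal B$ be finitely supported, so that each $F[y]$ is subanalytic. Expand the exponential in $\mathcal N_j(y)$ as a power series. Since $|U_j|^i/i!\le2^{-i}e^{2|U_j|}$, the $i$th term is at most $C2^{-i}$ in absolute value, uniformly in $t$, by \eqref{eq:envelope}. After multiplying out the product, that term is a finite sum of ratios of the kind in Lemma \ref{lem:moment}(3), so it converges. Hence $\mathcal N_j(y)$ converges, and likewise $\mathcal Z_S(y)$. Finitely supported sequences are dense, so (1) gives (2).

The same use of Lemma \ref{lem:moment}(3) shows that $\partial_k\mathcal N_j(0)$ and $\partial_k\mathcal Z_S(0)$ converge. Thus each $\partial_k\Phi_t(0)$ converges. These numbers are bounded uniformly in $k$ and $t$, and $\sum\|e_k\|<\infty$, which proves (3).
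\end{proof}

\subsubsection{Limit theorems}

Put $v=\|\psi\|^2$. The \emph{infinitesimal jackknife} variance is
\[\widehat\sigma^2=\frac1{n^2}\sum_{i=1}^nJ(x_i)^2,\qquad J(x)=\frac{d}{dh}\Big|_{h=0}T_t\big((1-h)q_n+h\delta_x\big).\]

\begin{theorem}\label{thm:conv}
Let $T_t$ be a product functional. Parts (1)--(3) assume $\eps\to0$.
\begin{enumerate}
\item We have
\[\frac{T_t(q_n)-T_t(q)}{\eps s_t}=\frac1{\sqrt n}\sum_{i=1}^n\psi_t(x_i)+O_p(\eps)\Longrightarrow N(0,v).\]
\item $\widehat\sigma^2/(\eps s_t)^2\to v$ in probability.
\item Let $\mathcal L\ge0$ be bounded, uniformly continuous, even, and nondecreasing on $[0,\infty)$. Write $q^\eta=(1+\eta/\sqrt n)q$. Every sequence of estimators $\widetilde T_n$ satisfies
\[\sup_I\ \liminf_{n\to\infty}\ \max_{\eta\in I}\ \EE_{q^\eta}\,\mathcal L\Big(\frac{\widetilde T_n-T_t(q^\eta)}{\eps s_t}\Big)\ge\EE\,\mathcal L\big(N(0,v)\big),\]
where $I$ runs over finite sets of bounded smooth centered functions. Equality holds for $\widetilde T_n=T_t(q_n)$.
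\item If $\eps$ is bounded, then $T_t(q_n)-T_t(q)=O_p(\eps s_t)$. If $\eps\to\eps_0\in(0,\infty)$, then
\[\frac{T_t(q_n)-T_t(q)}{s_t}\Longrightarrow\Phi_\infty(\eps_0\zeta)-\Phi_\infty(0),\]
where $\zeta$ is the centered Gaussian element of $\ell^1$ with covariances $\langle e_k,e_l\rangle$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\zeta_n=\sqrt n\,(q_ne_k)_k$. Then $y_t(q_n)=\eps\zeta_n$ and $\EE|\zeta_n|_1\le\sum\|e_k\|$.

(1) With probability tending to one, $\eps\zeta_n\in\mathcal B$. Taylor's theorem then gives the expansion, because $D\Phi_t(0)\zeta_n=n^{-1/2}\sum_i\psi_t(x_i)$. Replacing $\psi_t$ by $\psi$ changes this sum by a centered variable of variance $\|\psi_t-\psi\|^2\to0$. Now apply the ordinary central limit theorem.

(2) We have $r_ts_t^{-1}J(x)=D\Phi_t(\eps\zeta_n)(e(x)-q_ne)$. When $\eps\zeta_n\in\mathcal B$, this differs from $\psi_t(x)$ by at most $C|\zeta_n|_1(\eps|e(x)|_1+n^{-1/2})$. Since $|e|_1\in L^2(q)$ and $\psi_t\to\psi$, its mean square over the sample tends to $v$ in probability. That mean square equals $\widehat\sigma^2/(\eps s_t)^2$.

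(3) Since $y_t(q^\eta)=\eps(\langle\eta,e_k\rangle)_k$, Proposition \ref{prop:rescale} gives
\begin{equation}\label{eq:shift}
\frac{T_t(q^\eta)-T_t(q)}{\eps s_t}\to\langle\psi,\eta\rangle .
\end{equation}
The scores $\eta$ form a dense linear subspace of the centered functions in $L^2(q)$. Apply the local asymptotic minimax theorem \cite[Theorem 25.21]{vdV} to the functional $Q\mapsto Q\psi$. It states that every sequence of statistics $R_n$ satisfies
\[\sup_I\liminf_n\max_{\eta\in I}\EE_{q^\eta}\mathcal L(R_n-\langle\psi,\eta\rangle)\ge\EE\mathcal L(N(0,v)).\]
Take $R_n=(\widetilde T_n-T_t(q))/(\eps s_t)$, and use \eqref{eq:shift} and the uniform continuity of $\mathcal L$. For $\widetilde T_n=T_t(q_n)$, part (1) and Le Cam's third lemma give $R_n\Rightarrow N(\langle\psi,\eta\rangle,v)$ under $q^\eta$, so equality holds.

(4) If $\theta=2$ then $\eps=n^{-1/2}$ and (1) applies, so let $\theta<2$. The $\Phi_t$ are then uniformly Lipschitz on every ball, which gives the first claim. The finite-dimensional central limit theorem and the bound $\EE\sum_{k>l}|\zeta_{n,k}|\le\sum_{k>l}\|e_k\|$ show that $\zeta_n\Rightarrow\zeta$ in $\ell^1$. Also $\Phi_t(y_n)\to\Phi_\infty(y)$ whenever $y_n\to y$. The extended continuous mapping theorem gives the second claim.
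\end{proof}

\begin{remark}
In our lower bounds the function $\xi$ and the lifts stay fixed while the sampling distribution varies. In particular the relation $q\xi=0$ is not offered to the estimator as side information.
\end{remark}

\subsection{Sharpness}

In this subsection $\theta=\theta_W<2$, so $r_t\to0$. We write $L,F,w_0,\Pi_t,\Pi_t^Q$ for the objects attached to $W$, and $\tau=tL$. The Bernstein inequality may be tight only on a region of very small posterior mass. Our first task is to find an observable that sees this region.

Bounded smooth centered functions are dense among the centered functions in $L^2(q)$. By the compactness in Lemma \ref{lem:expansion}, finitely many of them satisfy $\max_i\langle\xi_i,F(w)\rangle\ge\|F(w)\|/2$ on $W$. Since $\theta$ is maximal, one of them, say $\xi$, is such that
\[D=\langle\xi,F\rangle=\Delta K-\Delta K(w_0)\]
satisfies no inequality $D^2\le CL^{\theta'}$ with $\theta'>\theta$.

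Let $m=\lim_t\Pi_t[D]$. This exists by Lemma \ref{lem:moment}, and is zero if $\theta>0$. Put
\[H=(D-m)^2,\qquad Y=t^{\theta/2}(D-m),\qquad\text{so that}\quad|Y|\le C\tau^{\theta/2}.\]
The best exponent in $H\le CL^{\theta'}$ is again $\theta$, because such an inequality with $\theta'>0$ forces $m=D(w_0)=0$. Note that $\Pi_t[Y]$ is bounded, and tends to zero if $\theta=0$.

\begin{lemma}\label{lem:weight}
After possibly replacing $\xi$ by $-\xi$, there are an integer $N\ge1$ and constants $c_1,C_1,t_0>0$ with the following property. Put $g=H^N$ and $\nu_t=g\Pi_t/\Pi_t[g]$. Then $\nu_t[e^{\tau/2}]\le C$ for $t\ge t_0$, and
\begin{equation}\label{eq:tail}
\nu_t\big(Y\ge c_1R^{\theta/2},\ \tau\le C_1R\big)\ge c_1e^{-C_1R}\qquad(1\le R\le t/t_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $I_N(t)=\int_WH^Ne^{-tL}\varphi\,dw$. Since its best exponent is finite, $H$ does not vanish identically on any set $\{L<r\}$. So $I_N$ is log-power, and $\nu_t[e^{\tau/2}]=I_N(t/2)/I_N(t)$ is bounded. We claim that for large $N$
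\begin{equation}\label{eq:ratio}
I_{N+1}(t)\asymp t^{-\theta}I_N(t).
\end{equation}

Resolve $L$, $H$, $\varphi$ and the functions defining $W$. Then $W$ is the union of the images of finitely many orthants $[0,1]^d$, and $I_N$ is comparable to the sum of the integrals over them. Ignore the orthants on which $H\equiv0$. If $L\equiv0$ on one of the rest, then $\theta=0$ and $I_N\asymp1$ for all $N$, so \eqref{eq:ratio} holds.

Otherwise, on each remaining orthant $L\asymp u^k$, $H\asymp u^l$ and $\varphi\,dw\asymp u^h\,du$. Call a pair consisting of an orthant and an index $i$ \emph{active} if $k_i>0$. The inequality $H\le CL^{\theta'}$ holds exactly when $l_i\ge\theta'k_i$ for all active pairs, so $\theta=\min l_i/k_i$. The standard asymptotics of monomial integrals \cite[Chapter 4]{Grey} give
\[I_N(t)\asymp t^{-\lambda_N}(\log t)^{m_N-1},\qquad\lambda_N=\min\frac{Nl_i+h_i+1}{k_i}.\]
Here the minimum is over active pairs, and $m_N$ is the largest number of minimizing pairs in one orthant. For large $N$, the minimizing pairs are those that minimize $(h_i+1)/k_i$ among the pairs with $l_i/k_i=\theta$. This set does not depend on $N$. So $\lambda_{N+1}=\lambda_N+\theta$ and $m_{N+1}=m_N$, proving \eqref{eq:ratio}.

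Fix such an $N$. Then $\nu_t[Y^2]\asymp1$ and $\nu_t[Y^4]\le C$. By Lemma \ref{lem:moment}(3), the second moments of the positive and negative parts of $Y$ converge. Choose the sign of $\xi$ so that the first of these limits is positive. The Paley--Zygmund inequality for $Y_+^2$ and Markov's inequality for $\tau$ then give \eqref{eq:tail} with $R=1$, for all $t\ge t_0$.

For general $R$, the set $A$ in \eqref{eq:tail} is the set for $R=1$ at the parameter $t/R$. On $A$ we have $e^{-tL}\ge e^{-C_1R}e^{-tL/R}$, and also $I_N(t)\le I_N(t/R)$. Hence $\nu_t(A)\ge e^{-C_1R}\nu_{t/R}(A)\ge c_1e^{-C_1R}$.
\end{proof}

Our two observables are $\OO^1=\delta_{w_0}$ and $\OO^2=g\delta_W$, with lifts independent of $x$. Denote their susceptibilities, scales and limiting variances by $\chi_t^i$, $s_t^i$ and $v^i$.

The function $D$ is nonconstant on each set $\{L<r\}$. So by Lemma \ref{lem:moment}(1), neither scale falls under the exceptional case of Definition \ref{def:scale}. Since $\xi$ is bounded, the lift $G(w)=\Xi(\cdot,w,w_0)$ satisfies $\|G\|\le C(\|F\|+L)\le C'L^{\theta/2}$. Therefore
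\begin{equation}\label{eq:scales}
t^{\theta/2}s_t^1\le C,\qquad t^{\theta/2}s_t^2\le C\,\Pi_t[g].
\end{equation}
With $Y^Q=t^{\theta/2}(QG-m)$ we have
\begin{equation}\label{eq:two}
t^{\theta/2}\chi_t^1(Q)=\Pi_t^Q[Y^Q]+t^{\theta/2}m,\qquad t^{\theta/2}\chi_t^2(Q)=-\Cov_{\Pi_t^Q}(g,Y^Q).
\end{equation}
Let $(e_k)$ now be the sequence obtained by expanding $F$ and $G^\circ$. Put $z=(\langle\xi,e_k\rangle)_k$, so that $F[z]=D$. The next lemma shows that a large displacement of the data in the direction $-z$ moves one of the two susceptibilities by a fixed fraction of its scale.

\begin{lemma}\label{lem:push}
There are $\kappa,b_0,c_0>0$ such that the following holds for large $t$. If $b_0\le b\le\kappa/r_t$, and $Q$ is admissible with $|y_t(Q)+bz|_1\le\kappa b$, then
\[\max_{i=1,2}\ |\chi_t^i(Q)-\chi_t^i(q)|/s_t^i\ge c_0.\]
\end{lemma}

\begin{proof}
We will take $\kappa\le1\le b_0$, and constants $C$ do not depend on $\kappa$ or $b$. By \eqref{eq:linear}, \eqref{eq:tilt} and $br_t\le\kappa$, we can write $\Pi_t^Q\propto e^U\Pi_t$, where
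\[|U-bY|\le C\kappa b\,\tau^{\theta/2},\qquad|Y^Q-Y|\le C\kappa\,\tau^{\theta/2}.\]
Put $\gamma=2/(2-\theta)$. Young's inequality gives $U\le bY^Q+\tau/2+C(\kappa b)^\gamma$.

For $\pi\in\{\Pi_t,\nu_t\}$ let $\Lambda_\pi=\log\pi[e^U]$ and $\pi^Q=e^{U-\Lambda_\pi}\pi$. Jensen's inequality gives $\pi^Q[\tau/2-U+\Lambda_\pi]\le\log\pi[e^{\tau/2}]\le C$. Hence
\[\Lambda_\pi\le b\,\pi^Q[Y^Q]+C(\kappa b)^\gamma+C.\]

Next we bound $\Lambda_{\nu_t}$ from below. Fix $a\in(0,1/t_0]$ so small that $5c_2:=\frac12c_1a^{\theta/2}-C_1a$ is positive, and put $R=ab^\gamma$. Since $r_t^{-\gamma}=t$, we have $R\le t/t_0$. Also $R\ge1$ if $b_0$ is large. For small $\kappa$ we have $U\ge\frac12c_1bR^{\theta/2}$ on the set in \eqref{eq:tail}. As $1+\gamma\theta/2=\gamma$, this gives $\Lambda_{\nu_t}\ge5c_2b^\gamma+\log c_1$.

Choosing $\kappa$ small and then $b_0$ large, we obtain for large $t$
\begin{equation}\label{eq:three}
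\Lambda_{\nu_t}\ge4c_2b^\gamma,\qquad\Lambda_\pi\le b\,\pi^Q[Y^Q]+c_2b^\gamma,\qquad\Pi_t[Y]\le\tfrac12c_2b^{\gamma-1}.
\end{equation}
The last inequality uses $\gamma>1$ if $\theta>0$, and $\Pi_t[Y]\to0$ if $\theta=0$.

Suppose that $\Pi_t^Q[Y^Q]>c_2b^{\gamma-1}$. Then $t^{\theta/2}(\chi_t^1(Q)-\chi_t^1(q))\ge c_2/2$ by \eqref{eq:two}, and \eqref{eq:scales} finishes the proof.

Otherwise \eqref{eq:three} gives $\Lambda_{\Pi_t}\le2c_2b^\gamma$ and $\nu_t^Q[Y^Q]\ge3c_2b^{\gamma-1}$. Therefore
\[\Cov_{\Pi_t^Q}(g,Y^Q)=\Pi_t[g]\,e^{\Lambda_{\nu_t}-\Lambda_{\Pi_t}}\big(\nu_t^Q[Y^Q]-\Pi_t^Q[Y^Q]\big)\ge2c_2e^{2c_2b^\gamma}\,\Pi_t[g].\]
If $b_0$ is large, \eqref{eq:scales} and \eqref{eq:two} now give $|\chi_t^2(Q)|\ge2s_t^2$, whereas $|\chi_t^2(q)|\le s_t^2$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Suppose that $\theta_W<2$, and let $\xi,\OO^1,\OO^2$ be as above. Then $v^1+v^2>0$. Moreover, along any sequence with $\liminf\eps>0$ the following hold.
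\begin{enumerate}
\item $\liminf\,\PP\big(\max_i|\chi_t^i(q_n)-\chi_t^i(q)|/s_t^i\ge c_0\big)>0$.
\item There are smooth probability densities $q_t'$, with $q_t'/q\to1$ uniformly, such that no estimators satisfy $\widetilde\chi^i-\chi_t^i(Q)=o_p(s_t^i)$ for $i=1,2$ under sampling from both $Q=q$ and $Q=q_t'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the path $Q=(1+hr_t\xi)q$. By Proposition \ref{prop:rescale}, the derivative of $\chi_t^i(Q)$ at $h=0$ is $s_t^i\langle\psi_t^i,\xi\rangle$. This is $o(s_t^i)$ if $v^i=0$. On the other hand, along this path $\Pi_t^Q\propto e^{-hY}\Pi_t$ and $\partial_hY^Q=O(r_t\tau^{\theta/2})$. So by \eqref{eq:two} the two derivatives, multiplied by $t^{\theta/2}$, are
\[-\Var_{\Pi_t}Y+o(1)\qquad\text{and}\qquad\Pi_t[g]\Big(\nu_t\big[(Y-\Pi_t[Y])^2\big]-\Var_{\Pi_t}Y+o(1)\Big).\]
If $v^1=v^2=0$, then \eqref{eq:scales} forces $\nu_t[(Y-\Pi_t[Y])^2]\to0$. This contradicts \eqref{eq:tail}, taken with $R=1$ if $\theta=0$ and with a large fixed $R$ if $\theta>0$.

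For the remaining claims, let $\PP_h$ be the law of $n$ samples from $(1-h\xi)q$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:contiguity}
\PP_h(E)^2\le\PP(E)\exp(nh^2\|\xi\|^2).
\end{equation}

(1) Take $h=u/\sqrt n$ for a constant $u$, and put $\zeta_n=\sqrt n\,(q_ne_k)_k$. Under $\PP_h$ and for large $n$, the $k$th coordinate of $\zeta_n$ has mean $-uz_k$ and variance at most $2\|e_k\|^2$. So if $u$ is large, Markov's inequality shows that $E=\{|\zeta_n+uz|_1\le\kappa u\}$ has $\PP_h(E)\ge1/2$. By \eqref{eq:contiguity}, $\PP(E)\ge\frac14e^{-u^2\|\xi\|^2}$.

Put $b=u\eps$. If $u$ is large then eventually $b\ge b_0$, and $br_t=u/\sqrt n\le\kappa$. On $E$ we have $|y_t(q_n)+bz|_1\le\kappa b$, so Lemma \ref{lem:push} applies to $Q=q_n$.

(2) Take $h=b_0r_t$ and $q_t'=(1-h\xi)q$. Then $y_t(q_t')=-b_0z$, so Lemma \ref{lem:push} separates the targets at $q$ and at $q_t'$. But $nh^2=b_0^2/\eps^2$ is bounded. By \eqref{eq:contiguity}, estimators that are within $o_p(s_t^i)$ of $\chi_t^i(q)$ under $q$ remain so under $q_t'$. They therefore miss the targets at $q_t'$.
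\end{proof}

\section{Differential Observables}\label{sec:differential}

Let $\OO$ have order $M$, and let $\OO^Q$ be the observable with coefficients $Q\tilde g_\alpha$. Define
\begin{equation}\label{eq:diff}
\chi_t(Q)=-\frac1{t^MZ_t^{Q,S}}\ \OO^Q\Big(\big(\Delta K^Q-\Pi_t^{Q,W}[\Delta K^Q]\big)\,e^{-tK^Q}\varphi\Big).
\end{equation}
For $M=0$ this is \eqref{eq:chi}. By the covariance lemma of \cite{EM}, $(Z_t^S/Z_t^W)\chi_t(q)$ is the population susceptibility. That is, it equals $t^{-M-1}$ times the derivative of the posterior mean of $\OO$ in the direction $\xi$.

For $M>0$, the restricted covariance of \cite[\S4]{EM} is a variant of \eqref{eq:diff}. There, tangential derivatives are first integrated by parts in charts, each boundary stratum is normalized by its own partition function, and normal derivatives act only on $e^{-tK^Q}\varphi$. We treat both versions.

\begin{lemma}\label{lem:leibniz}
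Both versions are product functionals with $s_t=O(1)$. More precisely, each is a finite sum of terms
\begin{equation}\label{eq:terms}
t^{k-M}\big(\Pi_t^{Q,S'}\otimes\Pi_t^{Q,W}\big)\Big[\rho\cdot Q\tilde g\cdot Q\partial_w^{\alpha_0}\Xi\cdot\prod_{i=1}^kQ\partial_w^{\alpha_i}f\Big],
\end{equation}
where $\rho$ is continuous, $\tilde g$ is a lift, $|\alpha_i|\ge1$ for $i\ge1$, and $\sum_{i=0}^k|\alpha_i|\le M$. For \eqref{eq:diff} we have $S'=S$. For the version of \cite{EM}, $S'$ is $S$ or a closed boundary stratum.
\end{lemma}

\begin{proof}
The centered loss variation in \eqref{eq:diff} is the mean of $Q\Xi(w,w')$ over $w'\sim\Pi_t^{Q,W}$. Apply the Leibniz and chain rules to $\partial_w^\alpha(Q\Xi\cdot e^{-tQf}\varphi)$. This gives the terms \eqref{eq:terms}, with $\rho$ a constant multiple of a derivative of $\varphi$ divided by $\varphi$.

The version of \cite{EM} is by definition a sum of terms of this shape in chart coordinates, with $\alpha_0=0$ and with $\tilde g$ a derivative of a coefficient lift. A chart derivative is a combination of ambient derivatives of no higher order, with smooth coefficients that do not depend on $Q$. We absorb these coefficients and the partition of unity into $\rho$.

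Finally, $k\le M$ and $r_t\le1$, so $s_t=O(1)$.
\end{proof}

\begin{theorem}\label{thm:diff}
Theorem \ref{thm:conv} holds for both versions of $\chi_t$, for any $\theta\ge0$ not exceeding the Bernstein exponents of $W$ and of the supports in \eqref{eq:terms}. If $S$ meets the minimum locus of $K$, it also holds for the full susceptibility $(Z_t^{Q,S}/Z_t^{Q,W})\chi_t(Q)$, with $\chi_t$ as in \eqref{eq:diff} and with scale $(Z_t^S/Z_t^W)s_t$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:leibniz}. For the second, choose $w_S=w_W$. With $y=y_t(Q)$ we then have
\[\frac{Z_t^{Q,S}}{Z_t^{Q,W}}=\frac{Z_t^S}{Z_t^W}\cdot\frac{\mathcal Z_S(y)}{\mathcal Z_W(y)}.\]
The proof of Proposition \ref{prop:rescale} shows that $\Phi_t\mathcal Z_S/\mathcal Z_W$ has the three properties listed there. The proof of Theorem \ref{thm:conv} uses nothing else about the functional.
\end{proof}

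Theorems \ref{thm:diff} and \ref{thm:sharp} together prove Theorem \ref{thm:main}. We also record the consequences for the unscaled error. Part (2) below contains the main theorem of \cite{EM}, in the standard form setting in which it is proved.

\begin{corollary}\label{cor:rates}
For either version of the susceptibility of an observable of order $M$:
\begin{enumerate}
\item In every model, $\widehat\chi-\chi=O_p(\sqrt n\beta)$ if $\sqrt n\beta\to0$. No weaker condition on $\beta$ gives $\widehat\chi-\chi=o_p(1)$ in all models.
\item If the Bernstein exponents involved are at least $1$ and $\beta$ is bounded, then $\widehat\chi-\chi=O_p(\sqrt\beta)$.
\item If $K$ vanishes somewhere on each support involved and $\beta$ is bounded, then $\chi=O(t^{-1/2})$ and $\widehat\chi-\chi=O_p(n^{-1/2})$. If in addition the zeros of $K$ in $W$ are interior points, then
\[\chi=O\big((n\beta)^{-(M+1)/2}\big),\qquad\widehat\chi-\chi=O_p\big(n^{-1/2}(n\beta)^{-M/2}\big).\]
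\end{enumerate}
\end{corollary}

\begin{proof}
For (1) and (2), apply Theorem \ref{thm:conv}(4) with $\theta=0$ and $\theta=1$ respectively, and use $s_t=O(1)$. The second sentence of (1) is Example \ref{ex:gauss}.

For (3), Proposition \ref{prop:realizable} lets us take $\theta=1$. Then $r_t=t^{-1/2}$ and $\eps=\sqrt\beta$, and it remains to bound $s_t$. Write $[G]=|qG|+r_t\|G^\circ\|$. The same proposition gives $|\Delta K|\le C\sqrt K$, so $[\Xi]\le Ct^{-1/2}(1+\tau)$. Hence a term \eqref{eq:terms} with $\alpha_0=0$ has scale $O(t^{-1/2})$. A term with $\alpha_0\ne0$ has $k<M$, so its scale is $O(t^{-1})$. This proves the first assertion.

If the zeros of $K$ are interior, then $K$ is smooth and nonnegative on a neighborhood of them, and so $|\nabla K|^2\le CK$ on $W$. It follows that
\[t\,[\partial^{\alpha_i}f]\le Ct^{|\alpha_i|/2}(1+\tau),\qquad[\partial^{\alpha_0}\Xi]\le Ct^{(|\alpha_0|-1)/2}(1+\tau).\]
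All moments of $\tau$ are bounded, by Lemma \ref{lem:moment}(2). Multiplying these bounds gives $s_t=O(t^{-M+(M-1)/2})$.
\end{proof}

\subsection{Error Bars in Practice}

The jackknife variance involves only the posteriors already used to compute $\widehat\chi$. For $\OO=g\delta_S$ it is obtained as follows.
\begin{enumerate}
\item Let $w\sim\Pi_t^{q_n,S}$ and $w'\sim\Pi_t^{q_n,W}$ be independent, and put $g_n=q_n\tilde g(w)$ and $\Xi_n=q_n\Xi(w,w')$.
\item For each data point compute, with moments taken over $(w,w')$,
\[J_i=t\Cov\big(g_n\Xi_n,\ f(x_i,w)+f(x_i,w')\big)-\EE\big[\tilde g(x_i,w)\,\Xi_n+g_n\,\Xi(x_i,w,w')\big].\]
This is $J(x_i)$ up to an additive constant. The unknown term $\log q(x_i)$ in $f$ cancels.
\item Put $\widehat\sigma^2=n^{-2}\sum_i(J_i-\bar J)^2$, where $\bar J$ is the mean of the $J_i$.
\end{enumerate}
If $\eps\to0$ and $v>0$, Theorem \ref{thm:conv} gives $(\widehat\chi-\chi)/\widehat\sigma\Rightarrow N(0,1)$. Computing the resulting interval requires neither $\theta$, nor $s_t$, nor a resolution of singularities.

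\begin{remark}
The threshold in Theorem \ref{thm:main} is exact for the family of observables of a given model; a particular observable may remain estimable beyond it. Cancellation can also make $v$ zero, in which case our statement is $\widehat\chi-\chi=o_p(\eps s_t)$, or make $\chi$ much smaller than $s_t$. When $\eps\to0$ and $v>0$, the central limit theorem shows that $\widehat\chi/\chi\to1$ in probability if and only if $\eps s_t=o(|\chi|)$.
\end{remark}

\end{document}
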